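\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{A short proof of a corrected verification theorem for robust investment and consumption with constraints and bounded random coefficients}
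\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Garces and Shen (2024) use a quadratic backward stochastic differential equation to describe the robust optimal strategy of a power utility investor who faces a homothetic entropy penalty, convex constraints and random coefficients. We give a short proof of their verification theorem, in corrected form, for a Brownian filtration, bounded coefficients and a bounded market price of risk. Beyond standard stochastic calculus, the proof quotes only Kobylanski's existence theorem. Counterexamples show that the printed statement needs two corrections: 1) the driver is wrong when a consumption constraint binds; 2) the candidate solution need not have the moments required for admissibility. We correct the driver and replace the moment conditions by a weaker class (D) condition. The candidate meets this condition exactly when its expected terminal utility under the candidate worst-case measure is finite, and it is then a saddle point. Finiteness is automatic if relative risk aversion is below one, if there is no ambiguity aversion, if the portfolio constraint set is bounded, or if the coefficients are deterministic. It can fail otherwise.
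\end{abstract}

\section{Introduction}

An investor who doubts her model of the market can protect herself by evaluating each strategy under the least favourable alternative model, with a charge for that model's relative entropy. This criterion is due to \citet{AHS2003}. \citet{Maenhout2004} scales the charge by the value function, so that a power utility problem remains homogeneous in wealth. The value function then appears in its own definition. \citet{YZZ2022} study such fixed-point problems in a Markovian setting, while \citet{Skiadas2003} relates robust criteria to recursive utility without any Markov structure.

Without ambiguity, constraints and random coefficients can be handled by the martingale method of \citet{HIM2005}. It rests on the theory of quadratic backward stochastic differential equations (BSDEs) of \citet{Kobylanski2000} and on bounded mean oscillation (BMO) martingales \citep{Kazamaki1994}. \citet{CH2011} add constrained consumption, and \citet{HSX2022} allow coupled constraints and regime switching. \citet{GS2024}, henceforth GS, combine constraints and random coefficients with Maenhout's penalty. Their main result, Theorem 3.1, expresses the optimal strategy, the worst-case model and the value function through one BSDE.\footnote{Our references to GS are to the arXiv version dated 27 June 2024.} Their argument solves the BSDE separately for relative risk aversion $\gamma>1$ and $\gamma<1$, introduces four auxiliary measures, appeals to reverse H\"older and other BMO inequalities, and answers each competing strategy with a different distortion. We know of no other proof.

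This paper gives a shorter proof, based on three observations. First, the Hamiltonian has a saddle point, so a single worst-case measure serves against all competing strategies. Second, in a logarithmic variable the driver is monotone, and its dependence on the martingale integrand is bounded below by an explicit tangent quadratic. One maximum principle therefore gives both the a priori bound and uniqueness, for all $\gamma$ at once. Third, the uniform integrability needed for verification follows from Jensen's inequality applied to log-wealth. No theorem on BMO martingales is invoked. From BSDE theory we take only Kobylanski's general existence theorem, which GS also use.

The theorem of GS is false as printed, so we state exactly what is changed.
\begin{enumerate}
\item We assume explicitly that the filtration is Brownian and that the market price of risk is bounded. GS use both properties when they apply Kobylanski's results.
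\item We correct the consumption term of the driver. The printed term gives a wrong value function when a consumption constraint binds (Example \ref{ex:driver}).
\item We weaken the moment conditions in the definition of admissibility to a class (D) condition. The candidate can violate the former both for $\gamma<1$ and for $\gamma>1$ (Example \ref{ex:moments}). We prove that it satisfies the latter if and only if its expected terminal utility is finite. This always holds for $\gamma<1$. For $\gamma>1$ it can fail, and the objective at the candidate is then of the form $\infty-\infty$.
\end{enumerate}
The last change loses nothing. Every competitor allowed by GS is allowed here, and our finiteness condition holds whenever the candidate is admissible in their sense.

The work closest in method is \citet[Theorem 4.5]{CH2011}, which has no ambiguity. The logarithmic variable, the pointwise maximisation over consumption, the class (D) condition and the idea of dominating a process by conditional expectations of its terminal value all appear there. That proof quotes uniqueness and BMO results and treats the two ranges of $\gamma$ by different H\"older estimates. These estimates use the boundedness of the market price of risk, which can be lost under our worst-case measure. Pointwise saddle points are a familiar tool in robust investment; see, for example, \citet{YLZ2019}. The exponential transforms in Section \ref{sec:ver} are standard for quadratic BSDEs.

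Section \ref{sec:problem} sets up the problem, and Section \ref{sec:main} contains the whole proof. Section \ref{sec:special}, which the proof does not use, gives special cases, the counterexamples, and a variant of the objective that needs no finiteness condition. Section \ref{sec:conclusion} concludes.

\section{Statement of the Problem}\label{sec:problem}

In this section, we recall the model of GS. Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ under $\mathbb P$. There is a bank account with rate $r$, and there are $m\le n$ stocks with drift vector $\mu$ and $m\times n$ volatility matrix $\sigma$. The investor discounts at rate $\rho$.

\begin{assumption}\label{ass}
The filtration $\{\cF_t\}$ is the augmented filtration of $W$. The processes $r,\rho,\mu,\sigma$ are predictable and bounded, $\sigma\sigma^\top$ is invertible, and $\theta:=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1_m)$ is bounded.
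\end{assumption}

The preference parameters are $\gamma\in(0,1)\cup(1,\infty)$, a weight $\beta>0$ on terminal utility, and the ambiguity aversion matrix $H=\mathrm{diag}(\eta_1,\dots,\eta_n)$ with $\eta_i\ge0$. We write
\[
a:=1-\gamma,\qquad \kappa(\phi):=\sum_{i:\,\eta_i>0}\frac{\phi_i^2}{2\eta_i}\quad\text{for }\phi\in H\R^n .
\]
Thus a coordinate with $\eta_i=0$, whose distortion would carry an infinite penalty, is left undistorted.

Portfolio proportions lie in a non-empty closed convex set $\Pi\subset\R^m$. Since $\sigma^\top$ is injective, the set of risk exposures $\Gamma(t):=\sigma(t)^\top\Pi$ is closed and convex. Consumption rates lie in a non-empty interval $\mathscr C=[\underline c,\overline c]\cap\R$, where $0\le\underline c\le\overline c\le\infty$. If $\gamma>1$ we suppose $\overline c>0$, as otherwise utility is identically $-\infty$.

A \emph{strategy} is a predictable process $u=(p,c)$ with values in $\Gamma\times\mathscr C$ and $\int_0^T(|p|^2+c)\,dt<\infty$ almost surely. The linear wealth equation has the unique solution
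\begin{equation}\label{eq:X}
X(t)=x_0\exp\Big\{\int_0^t\big(r+p^\top\theta-c-\tfrac12|p|^2\big)ds+\int_0^tp^\top dW\Big\},\qquad x_0>0 .
\end{equation}
For a predictable $b$ with $\int_0^T|b|^2dt<\infty$, let $\cE_t(b)$ be the stochastic exponential of $\int b^\top dW$, and put $W^b:=W-\int b\,dt$. If $\cE(b)$ is a martingale, then $W^b$ is a Brownian motion under $\Q^b:=\cE_T(b)\cdot\mathbb P$, whose expectation we denote by $\E^b$. A \emph{distortion} is such a process $\phi$, with values in $H\R^n$, for which $\cE(\phi)$ is a martingale.

Given a random field $v(t,x)$ with $av\ge0$, the objective is
\begin{equation}\label{eq:J}
J^v(t,x;u,\phi):=\E^\phi_{t,x}\bigg[\int_t^Te^{-\int_t^s\rho}\Big\{\frac{(cX)^a}{a}+a\kappa(\phi)\,v(s,X)\Big\}ds+e^{-\int_t^T\rho}\,\beta\,\frac{X(T)^a}{a}\bigg].
\end{equation}
Here $\E^\phi_{t,x}$ conditions on $\cF_t$, with wealth rescaled to $xX(\cdot)/X(t)$. The utility and the penalty each have a constant sign. We take their expectations separately and set $J^v=-\infty$ where the expected utility is $-\infty$. For sets $\mathcal A$ of strategies and $\mathcal B$ of distortions, a \emph{value function} is a solution of
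\begin{equation}\label{eq:problem}
V(t,x)=\sup_{u\in\mathcal A}\inf_{\phi\in\mathcal B}J^V(t,x;u,\phi),
\end{equation}
where the extrema are essential ones. As in GS, verification means showing that a given field solves \eqref{eq:problem} and that given controls attain the extrema.

\begin{definition}\label{def:adm}
A pair $(u,\phi)$ is admissible if $X^a$ is of class (D) under $\Q^\phi$. That is, the variables $X(\tau)^a$, over all stopping times $\tau\le T$, are uniformly integrable under $\Q^\phi$.
\end{definition}

\begin{remark}\label{rmk:GS}
Definition 2.1 of GS requires the pairs in $\mathcal A\times\mathcal B$ to satisfy
\begin{equation}\label{eq:GSadm}
\E^\phi\bigg[\sup_{t\le T}X(t)^q+\int_0^T\big(|pX|^2+|\phi|^2\big)dt+\Big(\int_0^T(cX)^2dt\Big)^{1/2}\bigg]<\infty\quad\text{for all }q\le2 .
\end{equation}
Taking $q=a$ shows that every such pair is admissible in our sense.
\end{remark}

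Below, $C$ denotes a finite deterministic constant that may change from line to line, and we usually suppress $(t,\omega)$.

\section{Main Results}\label{sec:main}

In this section, we obtain the candidate from a finite-dimensional game, solve the associated BSDE, and verify optimality. Assumption \ref{ass} is in force throughout.

\subsection{Robust Optimal Strategies}

We look for a value function of the form $(xe^{y(t)})^a/a$. For $(y,z)\in\R\times\R^n$, the corresponding Hamiltonian is
\[
F(u,\phi):=r-\frac\rho a+\frac{c^ae^{-ay}}{a}-c+p^\top\theta-\frac12|p|^2+\frac a2|p+z|^2+\phi^\top(p+z)+\kappa(\phi).
\]
Put $A:=I+H/\gamma$ and $K:=aI-H=I-\gamma A$, and define
\begin{gather*}
\ell(p,z):=p^\top\theta-\tfrac12|p|^2+\tfrac12(p+z)^\top K(p+z),\qquad h(z):=\max_{p\in\Gamma}\ell(p,z),\\
k(y):=\max_{c\in\mathscr C}\Big\{\frac{c^ae^{-ay}}{a}-c\Big\},\qquad g(y,z):=r-\frac\rho a+k(y)+h(z).
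\end{gather*}

\begin{proposition}\label{prop:saddle}
Let $\widehat\Gamma:=A^{1/2}\Gamma$ and $\xi:=\gamma^{-1}A^{-1/2}(\theta+Kz)$, and set
\begin{equation}\label{eq:cand}
p^*:=A^{-1/2}\Proj_{\widehat\Gamma}\{\xi\},\qquad c^*:=(e^{-ay/\gamma}\vee\underline c)\wedge\overline c,\qquad \phi^*:=-H(p^*+z).
\end{equation}
Then $p^*$ and $c^*$ attain the maxima defining $h$ and $k$, and $u^*:=(p^*,c^*)$ satisfies
\begin{equation}\label{eq:saddle}
F(u,\phi^*)\le g(y,z)\le F(u^*,\phi)\qquad\text{for all }u\in\Gamma\times\mathscr C,\ \phi\in H\R^n .
\end{equation}
The maps $p^*$ and $g$ are predictable and are continuous in $(y,z)$, the function $k$ is non-increasing, and
\begin{equation}\label{eq:growth}
|p^*|+|\phi^*|\le C(1+|z|),\qquad |h(z)|\le C(1+|z|^2).
\end{equation}
\end{proposition}

\begin{proof}
The expression maximised in $k$ is non-increasing in $y$ and concave in $c$, with critical point $c=e^{-ay/\gamma}$. Hence $c^*$ is its maximiser, and $k$ is continuous and non-increasing. Completing squares gives
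\begin{align}
\ell(p,z)&=-\tfrac\gamma2|A^{1/2}p-\xi|^2+\tfrac\gamma2|\xi|^2+\tfrac12z^\top Kz,\label{eq:sq1}\\
F(u,\phi)&=r-\frac\rho a+\frac{c^ae^{-ay}}a-c+\ell(p,z)+\kappa\big(\phi+H(p+z)\big).\label{eq:sq2}
\end{align}
So $p^*$ maximises $\ell$, and $\kappa\ge0$ gives the second inequality in \eqref{eq:saddle}. Since $\widehat\Gamma$ is convex,
\begin{equation}\label{eq:proj}
|A^{1/2}p-\xi|^2\ge|A^{1/2}p^*-\xi|^2+|A^{1/2}(p-p^*)|^2\qquad\text{for }p\in\Gamma .
\end{equation}
As $\gamma A\ge H$, this yields $\ell(p,z)\le h(z)-\frac12(p-p^*)^\top H(p-p^*)$. The subtracted term equals $\kappa(\phi^*+H(p+z))$, so \eqref{eq:sq2} gives the first inequality in \eqref{eq:saddle}.

For \eqref{eq:growth}, apply \eqref{eq:proj} to the bounded process $p=\sigma^\top\pi_0$, with $\pi_0\in\Pi$ fixed. Finally, $p^*=\sigma^\top\pi^*$, where $\pi^*$ maximises a strictly concave quadratic over the fixed set $\Pi$. Thus $p^*$ is a continuous function of $(\sigma,\theta,z)$ on the set where $\sigma$ has full rank. This gives predictability and continuity.
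\end{proof}

The candidate is obtained by evaluating \eqref{eq:cand} along the solution of
\begin{equation}\label{eq:BSDE}
dy=-g(y,z)\,dt+z^\top dW,\qquad y(T)=a^{-1}\log\beta .
\end{equation}
We call a solution \emph{bounded} if $y$ is bounded.

\begin{remark}\label{rmk:YZ}
To recover the notation of GS, put $Y=e^{ay/\gamma}$ and $Z=(a/\gamma)Yz$. Then
\[
\xi=A^{-1/2}\Big[\frac\theta\gamma+\Big(I-\frac Ha\Big)\frac ZY\Big],\qquad c^*=\Big(\frac1Y\vee\underline c\Big)\wedge\overline c,\qquad\phi^*=-\frac{\gamma H}{a}\frac ZY-Hp^*,
\]
so \eqref{eq:cand} is exactly their (3.3)--(3.4). By It\^o's formula, bounded solutions of \eqref{eq:BSDE} correspond to solutions of $dY=-f\,dt+Z^\top dW$, $Y(T)=\beta^{1/\gamma}$, with $Y$ bounded above and away from zero, where $f=(a/\gamma)Yg-|Z|^2/(2Y)$. Using \eqref{eq:sq1} and the identities $A^{-1}K=A^{-1}-\gamma I$ and $KA^{-1}K+\gamma K-aI=-A^{-1}H/\gamma$, we find
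\begin{align}
f={}&\frac{(c^*Y)^a-a\,c^*Y}{\gamma}+\frac1\gamma\Big[-\rho+ar+\frac a{2\gamma}\theta^\top A^{-1}\theta\Big]Y+\frac1\gamma\theta^\top(A^{-1}-\gamma I)Z\notag\\
&-\frac{Z^\top A^{-1}HZ}{2\gamma aY}-\frac a2\Dist^2_{\widehat\Gamma}\{\xi\}\,Y.\label{eq:f}
\end{align}
This is their driver (3.6), except that their first term is $c^*Y$. Both versions of that term equal $1$ when $1/Y\in\mathscr C$.
\end{remark}

\subsection{Verification Theorem}\label{sec:ver}

We need two lemmas. The first could be deduced from BMO theory, but a direct proof takes only a few lines.

\begin{lemma}\label{lem:energy}
Let $y$ be a bounded process with $dy=-\alpha\,dt+z^\top dW$ and $|\alpha|\le C(1+|z|^2)$. Let $b$ be predictable with $|b|\le C(1+|z|)$. Then $\cE(b)$ is a martingale, and
\begin{equation}\label{eq:energy}
\E^b\Big[\int_\tau^T|z|^2dt\,\Big|\,\cF_\tau\Big]\le C\qquad\text{for all stopping times }\tau\le T .
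\end{equation}
\end{lemma}

\begin{proof}
Choose $L>0$ with $|\alpha-b^\top z|\le L(1+|z|^2)$. The process $\Psi:=e^{4Ly}$ is bounded above and away from zero, and
\begin{equation}\label{eq:Psi}
d\Psi=4L\Psi\big(2L|z|^2-\alpha+b^\top z\big)dt+4L\Psi z^\top dW^b .
\end{equation}
The drift is at least $4L^2\Psi(|z|^2-1)\ge\varepsilon|z|^2-C$ for some constant $\varepsilon>0$.

Let $\tau_j:=\inf\{t:\int_0^t|z|^2ds\ge j\}\wedge T$. By Novikov's criterion, $\Q_j:=\cE_{\tau_j}(b)\cdot\mathbb P$ is a probability measure, under which $W^b$ is a Brownian motion up to $\tau_j$. Taking expectations in \eqref{eq:Psi} gives $\E^{\Q_j}\int_0^{\tau_j}|z|^2dt\le C$, uniformly in $j$. By Markov's inequality,
\[
\E[\cE_T(b)]\ge\Q_j(\tau_j=T)\ge1-C/j .
\]
So the positive supermartingale $\cE(b)$ has constant mean and is a martingale. Now integrate \eqref{eq:Psi} over $[\tau\wedge\tau_j,\tau_j]$, condition on $\cF_\tau$ under $\Q^b$, and let $j\to\infty$ to obtain \eqref{eq:energy}.
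\end{proof}

The second lemma uses the following case of \citet[Theorem 2.3]{Kobylanski2000}. \emph{In a Brownian filtration, a scalar BSDE with a bounded terminal value has a bounded solution if its driver is predictable, continuous in $(y,z)$, and at most $C(1+|z|^2)$ in absolute value.}

\begin{lemma}\label{lem:BSDE}
BSDE \eqref{eq:BSDE} has exactly one bounded solution $(y,z)$, and $\E\int_0^T|z|^2dt<\infty$.
\end{lemma}

\begin{proof}
We begin with a maximum principle. Let $\Delta$ be bounded, with $d\Delta=-\alpha\,dt+\zeta^\top dW^b$ under some $\Q^b$, and let $L>0$. Then
\begin{equation}\label{eq:max}
\Delta(T)\le0\ \text{ and }\ \alpha\le L|\zeta|^2\text{ on }\{\Delta>0\}\qquad\Longrightarrow\qquad\Delta\le0 .
\end{equation}
Indeed, fix $t$ and let $\tau\le T$ be the first time $s\ge t$ with $\Delta(s)\le0$. On $[t,\tau)$ the bounded process $e^{2L\Delta}$ has drift $2Le^{2L\Delta}(L|\zeta|^2-\alpha)\ge0$. Hence $e^{2L\Delta(t)}\le\E^b[e^{2L\Delta(\tau)}|\cF_t]\le1$.

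\emph{Existence.} Choose $L>0$ with $|g(0,z)|\le L(1+|z|^2)$, and let $R:=|a^{-1}\log\beta|+LT$. Kobylanski's theorem gives a bounded solution $(y,z)$ for the driver $g_R(y,z):=g((y\wedge R)\vee(-R),z)$. Since $k$ is non-increasing, $\pm g_R(y,z)\le L(1+|z|^2)$ whenever $\pm y>0$. Applying \eqref{eq:max} with $b=0$ to $\Delta(t)=\pm y(t)-|y(T)|-L(T-t)$ gives $|y|\le R$. So $(y,z)$ solves \eqref{eq:BSDE}. Lemma \ref{lem:energy} with $b=0$ shows that $z$ is square integrable.

\emph{Uniqueness.} Let $(y,z)$ and $(y',z')$ be bounded solutions. Evaluate $p^*$ at $z$ and put $b:=K(p^*+z)$, so that $\Q^b$ exists by Lemma \ref{lem:energy}. We have
\[
h(z')\ge\ell(p^*,z')=h(z)-b^\top(z-z')+\tfrac12(z-z')^\top K(z-z').
\]
On $\{y>y'\}$ we also have $k(y)\le k(y')$, and therefore
\[
\alpha:=g(y,z)-g(y',z')-b^\top(z-z')\le\tfrac12\|K\|\,|z-z'|^2 .
\]
Since $d(y-y')=-\alpha\,dt+(z-z')^\top dW^b$, \eqref{eq:max} gives $y\le y'$. By symmetry $y=y'$, and hence $z=z'$.
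\end{proof}

From now on, $u^*$ and $\phi^*$ denote \eqref{eq:cand} evaluated along this solution, $X^*$ is the wealth of $u^*$, and
\[
v(t,x):=\frac{x^ae^{ay(t)}}a=\frac{x^{1-\gamma}}{1-\gamma}\,Y(t)^\gamma .
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following assertions hold.
\begin{enumerate}
\item[(i)] $u^*$ is a strategy, $\phi^*$ is a distortion, and $\E^{\phi^*}\int_0^T|\phi^*|^2dt<\infty$.
\item[(ii)] For all $t\in[0,T]$ and $x>0$, and all admissible pairs $(u,\phi^*)$ and $(u^*,\phi)$,
\begin{equation}\label{eq:main}
J^v(t,x;u,\phi^*)\le v(t,x)\le J^v(t,x;u^*,\phi).
\end{equation}
\item[(iii)] The pair $(u^*,\phi^*)$ is admissible if and only if its expected terminal utility is finite, that is,
\begin{equation}\label{eq:finite}
\E^{\phi^*}\big[X^*(T)^{1-\gamma}\big]<\infty .
\end{equation}
This always holds if $\gamma<1$ or $H=0$.
\end{enumerate}
Consequently, under \eqref{eq:finite}, $v$ solves \eqref{eq:problem}, $u^*$ is a robust optimal strategy and $\phi^*$ is an optimal distortion. This is true for $\mathcal A=\{u:(u,\phi^*)\text{ is admissible}\}$ and $\mathcal B=\{\phi:(u^*,\phi)\text{ is admissible}\}$, and for any subsets of these that contain $u^*$ and $\phi^*$.
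\end{theorem}

\begin{proof}
\emph{Assertion (i).} Since $y$ is bounded, so are $c^*$, $(c^*)^a$ and $k(y)$. The assertion follows from \eqref{eq:growth} and Lemma \ref{lem:energy} with $b=\phi^*$.

\emph{Assertion (ii).} For a strategy $u$ and a distortion $\phi$, put
\[
M(s):=e^{-\int_0^s\rho}X(s)^ae^{ay(s)},\qquad U(s):=e^{-\int_0^s\rho}\,\frac{(c(s)X(s))^a}a .
\]
The discounted running utility, penalty rate and terminal utility in \eqref{eq:J} are $U$, $\kappa(\phi)M$ and $M(T)/a$. By \eqref{eq:X}, \eqref{eq:BSDE} and It\^o's formula,
\begin{equation}\label{eq:Ito}
\frac{dM}a+\big[U+\kappa(\phi)M\big]ds=M\big[F(u,\phi)-g(y,z)\big]ds+M(p+z)^\top dW^\phi .
\end{equation}
(If $a<0$, the term $U$, which is present on both sides, may contribute $-\infty$.) By \eqref{eq:saddle}, the drift on the right is non-positive if $\phi=\phi^*$ and non-negative if $u=u^*$.

Fix $t$, and let $\tau_j$ be the first time at which $\int_t^\cdot(M^2|p+z|^2+\kappa(\phi)M)\,ds$ reaches $j$, capped at $T$. Then
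\begin{equation}\label{eq:local}
\E^\phi\Big[\frac{M(\tau_j)}a+\int_t^{\tau_j}U\,ds+\int_t^{\tau_j}\kappa(\phi)M\,ds\,\Big|\,\cF_t\Big]\
\begin{cases}\le M(t)/a&\text{if }\phi=\phi^*,\\ \ge M(t)/a&\text{if }u=u^*.\end{cases}
\end{equation}
For an admissible pair, $M$ is of class (D), so $M(\tau_j)\to M(T)$ in $L^1(\Q^\phi)$. The two integrals converge monotonically. Hence \eqref{eq:local} holds with $T$ in place of $\tau_j$ wherever $\E^\phi[\int_t^TU\,ds\,|\,\cF_t]>-\infty$. Elsewhere $J^v=-\infty$ and the upper bound is trivial. This exception does not occur for $u=u^*$, because then $|U|\le CM$. Multiplying by $e^{\int_0^t\rho}(x/X(t))^a$ gives \eqref{eq:main}.

\emph{Assertion (iii).} Admissibility clearly implies \eqref{eq:finite}. For the converse, take $(u,\phi)=(u^*,\phi^*)$. By \eqref{eq:growth}, the process $\log M=a(\log X^*+y)-\int\rho$ has $\Q^{\phi^*}$-drift and squared volatility at most $C(1+|z|^2)$ in absolute value. So \eqref{eq:energy} gives $\E^{\phi^*}[\log M(T)-\log M(\tau)\,|\,\cF_\tau]\ge-C$ for every stopping time $\tau$. By Jensen's inequality,
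\begin{equation}\label{eq:Jensen}
M(\tau)\le e^C\,\E^{\phi^*}[M(T)\,|\,\cF_\tau].
\end{equation}
Under \eqref{eq:finite} the right-hand sides are uniformly integrable, so the pair is admissible.

At $(u^*,\phi^*)$ the drift on the right of \eqref{eq:Ito} vanishes, so $M+\int(aU+a\kappa(\phi^*)M)\,ds$ is a local martingale. If $a>0$ or $H=0$, it dominates $M>0$. Fatou's lemma then gives $\E^{\phi^*}[M(T)]\le M(0)$, which proves \eqref{eq:finite}.

Finally, if $u^*\in\mathcal A$ and $\phi^*\in\mathcal B$, then \eqref{eq:main} yields
\[
v\le\inf_{\phi\in\mathcal B}J^v(u^*,\phi)\le\sup_{u\in\mathcal A}\inf_{\phi\in\mathcal B}J^v(u,\phi)\le\sup_{u\in\mathcal A}J^v(u,\phi^*)\le v,
\]
and $J^v(u^*,\phi^*)=v$.
\end{proof}

In particular, suppose that $\mathcal A$ and $\mathcal B$ satisfy the conditions \eqref{eq:GSadm} of GS and contain $u^*$ and $\phi^*$, as their theorem asserts. Then \eqref{eq:finite} holds, and Theorem \ref{thm:main} gives their conclusion for these same sets, with the driver \eqref{eq:f}.

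\section{Special Cases and Counterexamples}\label{sec:special}

In this section, we examine the differences between Theorem \ref{thm:main} and the statement in GS.

\subsection{Bounded Exposures}

The original notion of admissibility can be kept in two cases. The second is the setting of Section 4 of GS.

\begin{proposition}\label{prop:bounded}
Let Assumption \ref{ass} hold. If $\Pi$ is bounded or the coefficients are deterministic, then $(u^*,\phi^*)$ satisfies \eqref{eq:GSadm}, and hence \eqref{eq:finite}.
\end{proposition}

\begin{proof}
Let $\Theta:=\int_0^T|z|^2dt$. Write $\Theta^j$ as $j!$ times an integral over $t_1<\dots<t_j$ and condition successively. By \eqref{eq:energy},
\begin{equation}\label{eq:moments}
\E^{\phi^*}[\Theta^j]\le j!\,C^j .
\end{equation}
So $\sqrt\Theta$ has exponential moments of all orders.

With deterministic coefficients, the truncated equation in Lemma \ref{lem:BSDE} can be solved as an ordinary differential equation, so $z=0$. In both cases, therefore, $p^*$ is bounded. By \eqref{eq:X} and \eqref{eq:growth},
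\[
\sup_t|\log X^*(t)|\le C\big(1+\sqrt\Theta\big)+\sup_t\Big|\int_0^t(p^*)^\top dW^{\phi^*}\Big| .
\]
The last martingale has bounded quadratic variation, so its supremum also has all exponential moments. Thus $\sup_tX^*(t)^q$ is integrable for every real $q$. The rest of \eqref{eq:GSadm} follows from the boundedness of $u^*$ and Theorem \ref{thm:main}(i).
\end{proof}

\begin{remark}
Estimate \eqref{eq:moments} needs only Assumption \ref{ass}. The penalty of any pair $(u,\phi^*)$ is at most $C(1+\Theta)\sup_tX(t)^a$, so it is integrable under \eqref{eq:GSadm}. Our convention for $\infty-\infty$ therefore plays no role in \eqref{eq:main} for the pairs allowed by GS.
\end{remark}

\subsection{Necessity of the Corrections}

\begin{example}[The market price of risk]
Bounded coefficients and an invertible $\sigma\sigma^\top$ are not enough. Take $n=m=1$, $r=\rho=0$, $\mu=1$, $\sigma(t)=T-t$ for $t<T$, $\sigma(T)=1$, $\gamma=1/2$, $H=0$ and no constraints. The bounded strategy $p=2\theta\mathbf 1_{[0,T-\varepsilon]}$, $c=0$ gives $\E[X(T)^{1/2}]=x_0^{1/2}\exp(\frac12\int_0^{T-\varepsilon}\theta^2dt)$. This tends to infinity as $\varepsilon\to0$, so the value is infinite.
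\end{example}

\begin{example}[The driver]\label{ex:driver}
Take $n=m=1$, $r=\rho=\mu=0$, $\sigma=\beta=1$, $\gamma=2$, $\Pi=\{0\}$ and $\mathscr C=\{1\}$. There is only one strategy. Its wealth $xe^{-(s-t)}$ is deterministic, so $\phi=0$ is optimal and
\[
V(t,x)=-\big(2e^{T-t}-1\big)/x .
\]
The driver \eqref{eq:f} gives $-Y'=(Y^{-1}+Y)/2$ and $Y^2=2e^{T-t}-1$, in agreement with this. The printed driver gives $-Y'=Y$, and hence the incorrect value $-e^{2(T-t)}/x$.
\end{example}

The last example compresses a Brownian exit time into a finite horizon. This is a classical source of counterexamples; see \citet{Kazamaki1994} and \citet{FMW2012}. Consumption is unconstrained in it, so the two drivers coincide.

\begin{example}[Admissibility]\label{ex:moments}
Take $T=2$, $n=2$, $m=1$, $\sigma=(1,0)$, $\Pi=\R$, $\mathscr C=[0,\infty)$, $\beta=1$, $\rho=0$ and $\mu=r$, with $r$ chosen below. Then $\theta=0$, the maps $p^*$ and $\phi^*$ are linear in $z$, and $h$ is a quadratic form that does not depend on $r$. We use two sets of data $(\gamma,H,\bar z,q)$. In the table, $\bar p$ and $\bar\phi$ are the values of $p^*$ and $\phi^*$ at $\bar z$, and $\lambda:=q\,\bar p^\top\bar\phi+\frac12q(q-1)|\bar p|^2$.
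\begin{center}
\begin{tabular}{ccccccccc}
\toprule
Case&$\gamma$&$H$&$\bar z$&$q$&$\bar p$&$\bar\phi$&$h(\bar z)$&$\lambda$\\
\midrule
1&$2$&$\mathrm{diag}(2,6)$&$(4,2)$&$-1$&$(-3,0)$&$(-2,-12)$&$-20$&$3$\\
2&$3/4$&$0$&$(3,6)$&$2$&$(1,0)$&$(0,0)$&$6$&$1$\\
\bottomrule
\end{tabular}
\end{center}
In both cases,
\begin{equation}\label{eq:nodrift}
\bar z^\top(\bar\phi+q\bar p)=h(\bar z).
\end{equation}
The process
\[
-h(\bar z)\int_0^t\frac{ds}{1-s}+\int_0^t\frac{\bar z^\top dW(s)}{\sqrt{1-s}},\qquad t<1,
\]
is a Brownian motion with drift, run on a clock that diverges at $t=1$. It therefore first reaches $\{-8,8\}$ at a time $\tau<1$. Let $y$ be this process stopped at $\tau$ for $t\le1$, and let $y(t)=(2-t)y(1)$ for $t\ge1$. Put $\zeta(t):=(1-t)^{-1/2}$ for $t\le\tau$ and $\zeta(t):=0$ afterwards, and define
\[
z:=\zeta\bar z,\qquad r(t):=y(1)\mathbf 1_{\{t>1\}}-k(y(t)).
\]
Then $r$ is bounded, Assumption \ref{ass} holds, and $(y,z)$ is the bounded solution of \eqref{eq:BSDE}. Thus $p^*=\zeta\bar p$ and $\phi^*=\zeta\bar\phi$.

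Let $b:=\phi^*+qp^*$ and $S:=\int_0^T\zeta^2dt$. The measure $\Q^b$ exists by Lemma \ref{lem:energy}, and \eqref{eq:X} gives
\[
\cE_T(\phi^*)\,X^*(T)^q=x_0^q\,e^{q\int_0^T(r-c^*)dt}\,\cE_T(b)\,e^{\lambda S},
\]
where $r-c^*$ is bounded. By \eqref{eq:nodrift}, $y$ is a local martingale on $[0,1]$ under $\Q^b$. Its total quadratic variation $|\bar z|^2S$ therefore has the law of the exit time of a standard Brownian motion from $(-8,8)$. The exponential moments of that time are infinite from order $\pi^2/512$ onwards. Since $\lambda/|\bar z|^2$ equals $3/20$ or $1/45$, and both exceed $\pi^2/512$, we conclude that
\[
\E^{\phi^*}[X^*(T)^q]=\infty .
\]
So \eqref{eq:GSadm} fails in both cases. In Case 2 the candidate is optimal by Theorem \ref{thm:main}, although its wealth is not square integrable. In Case 1 even \eqref{eq:finite} fails, and the expected utility is $-\infty$. Since \eqref{eq:local} is an equality at $(u^*,\phi^*)$, Fatou's lemma shows that the expected penalty is $+\infty$.
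\end{example}

Example \ref{ex:moments} contradicts Lemmas 3.3 and 3.4 of GS. The proof of the former applies the reverse H\"older inequality with exponents $2$ and $4$, whereas the BMO property supplies it only for some exponent greater than $1$.

\subsection{Recursive Normalisation}

The failure in Case 1 disappears if the penalty is scaled by the continuation value of the pair itself, in the spirit of \citet{Skiadas2003}. The penalty then acts as a change of discount rate, to $\widehat\rho:=\rho-a\kappa(\phi)$. This leads to the different objective
\[
\widehat J(t,x;u,\phi):=\E^\phi_{t,x}\bigg[\int_t^Te^{-\int_t^s\widehat\rho}\,\frac{(cX)^a}a\,ds+e^{-\int_t^T\widehat\rho}\,\beta\,\frac{X(T)^a}a\bigg].
\]
Call $(u,\phi)$ admissible for $\widehat J$ if $e^{-\int_0^\cdot\widehat\rho}X^a$ is of class (D) under $\Q^\phi$.

\begin{proposition}
Under Assumption \ref{ass}, for every $\gamma$ and $H$, the pair $(u^*,\phi^*)$ is admissible for $\widehat J$. Moreover, \eqref{eq:main} holds with $\widehat J$ in place of $J^v$ for pairs that are admissible for $\widehat J$.
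\end{proposition}

\begin{proof}
Define $M$ and $U$ with $\widehat\rho$ in place of $\rho$. Then \eqref{eq:Ito} holds without the term $\kappa(\phi)M$ on the left, and the proof of Theorem \ref{thm:main}(ii) is unchanged. At $(u^*,\phi^*)$, the process $M+\int aU\,ds$ is a local martingale that dominates $M>0$, so $M(T)$ is integrable. Since $\kappa(\phi^*)\le C(1+|z|^2)$, inequality \eqref{eq:Jensen} still holds and gives admissibility.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

In a Brownian market with bounded coefficients and a bounded market price of risk, the corrected theorem of \citet{GS2024} follows from Kobylanski's existence theorem, a pointwise saddle inequality, two exponential estimates and Jensen's inequality. The formulas for the controls and the value function are unchanged once the consumption term of the driver is repaired. With class (D) admissibility, they are valid for all $\gamma<1$, and for $\gamma>1$ whenever the candidate has finite expected terminal utility. We have not determined whether \eqref{eq:problem} has a solution when that expectation is infinite. In that case the same formulas solve the recursively normalised problem.

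\end{document}
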